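\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Penalized LAD Estimation in Partial Linear Models with DNNs:
Elementary Proofs and Corrected Statements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary treatment of the penalized Least Absolute
Deviation (LAD) estimator of Feng, Li, Li and Zhao for a partial linear model
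whose nonparametric term is fitted by a sparse Deep Neural Network (DNN).
First, consistency and the convergence rate follow together from Bernstein's
inequality on one finite net, with a smaller logarithmic factor. Second, a
conditioning argument expands the linear coefficient and yields its normal
limit, without chaining or variational analysis. Third, we show that the
original rate theorem and normality theorem are false as printed, so that we
necessarily prove corrected versions. A penalty that is merely bounded costs the
square root of its weight, the limiting covariance carries a factor $1/4$, and
normality needs a stationarity condition that the original proof uses but does
not assume.
\end{abstract}

\section{Introduction}

Partial Linear Models (PLMs) combine an interpretable linear effect with a
flexible adjustment for the remaining covariates. We observe $N$ i.i.d.\ copies
of $(X,Y,Z)\in\R^d\times\R\times\R^l$, where
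\[
Y=\beta_0^\top X+g_0(Z)+\varepsilon
\]
and $\varepsilon$ has median zero given $V=(X,Z)$. Feng \textit{et al.} (2025)
\cite{feng} estimate $\theta_0=(\beta_0,g_0)$ by penalized Least Absolute
Deviation (LAD) regression:
\begin{equation}\label{est}
\hat\theta_N=(\hat\beta_N,\hat g_N)\in
\argmin_{\beta\in(-C,C)^d,\ g\in\mathcal M_N}\
\frac1N\sum_{i=1}^N|Y_i-\beta^\top X_i-g(Z_i)|+\lambda_N\cJ_N(\beta,g).
\end{equation}
Here $\mathcal M_N$ is a growing class of sparse Deep Neural Networks (DNNs), and
the penalty, which need not be convex or smooth, satisfies $|\cJ_N|\le M$. In the
notation of Section \ref{stat}, their Theorems 1 and 3 assert that
\begin{gather}
|\hat\beta_N-\beta_0|+\|\hat g_N-g_0\|_{L^2(P)}
 =O_p(r_N\log^2N+\lambda_N),\label{claim1}\\
\sqrt N(\hat\beta_N-\beta_0)\leadsto
 \mathcal N(0,\Sigma_2^{-1}\Sigma_1\Sigma_2^{-1}).\label{claim2}
\end{gather}

The closest earlier work is Zhong and Wang (2024) \cite{zw}, who treat
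unpenalized quantile regression in the same model. Both papers rely on the
approximation theory of Schmidt-Hieber (2020) \cite{sh}, which Padilla
\textit{et al.} (2022) \cite{padilla} apply to fully nonparametric quantile
regression. More recently, Yan \textit{et al.} (2025) \cite{yan} point out that a
network minimizer need not solve the efficient score equation, and they avoid the
problem by studying a different, overparameterized estimator.

The argument of \cite{feng} has two drawbacks.
\begin{itemize}
\item It is long. The proof of \eqref{claim1} passes through a uniform law of
large numbers, a separation argument, consistency, bracketing integrals and a
general rate theorem. The proof of \eqref{claim2} adds infinite-dimensional
subdifferential calculus.
\item It uses more than it assumes. In particular, it treats $\hat\theta_N$ as a
minimizer along the least favorable direction, which in general leaves
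$\mathcal M_N$.
\end{itemize}
Our contributions are the following.
\begin{itemize}
\item Theorem \ref{rate} gives the rate for every bounded penalty from one
two-sided inequality. It implies \eqref{claim1}, with $\log^{3/2}N$ in place of
$\log^2N$, for Lipschitz penalties, and for all bounded penalties if the weight
in \eqref{est} is written as $\lambda_N^2$. The device, Bernstein's inequality
over a discretized class, is classical; see Barron (1991) \cite{barron}.
\item Theorem \ref{clt} expands $\hat\beta_N$ over the whole smoothness range of
\cite{feng}. The expansion contains one extra term. It is negligible under the
minimality property just mentioned, and then \eqref{claim2} holds with the
covariance divided by four.
\item Propositions \ref{ex1} and \ref{ex2} show that neither \eqref{claim1} nor
\eqref{claim2} can be proved as printed. In fact $\hat\beta_N$ need not be
$\sqrt N$-consistent, even without a penalty. The idea behind this example, that
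a rate-optimal estimator cannot be plugged into every bounded linear functional,
is due to Bickel and Ritov (2003) \cite{br}.
\end{itemize}
The optimization results of \cite{feng} are independent of these questions and
are not discussed.

\section{Preliminaries}

\textbf{Notation:} We write $P$ and $\PN$ for the true and empirical measures,
$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of
$L^2(P)$, and $|\cdot|$ for the Euclidean norm. We set $\sign(0)=1$. Constants in
$\lesssim$, $\asymp$ and $O(\cdot)$ are nonrandom and depend neither on $N$ nor
on the running parameter. The abbreviation w.h.p.\ means with probability tending
to one.

\begin{definition}[Composite H\"older class, \cite{sh}]
The class $\mathcal H$ consists of the maps
$h_J\circ\dots\circ h_1\colon[0,1]^l\to\R$, with fixed intermediate dimensions,
in which each component of $h_k$ depends on at most $\bar d_k$ variables and lies
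in a fixed H\"older ball of smoothness $\gamma_k$ on a bounded cube. Put
\[
\bar\gamma_k=\gamma_k\prod_{i>k}(\gamma_i\wedge1),\qquad
\zeta=\min_k\frac{\bar\gamma_k}{2\bar\gamma_k+\bar d_k},\qquad
r_N=N^{-\zeta},\qquad \delta_N=r_N\log^{3/2}N .
\]
\end{definition}

\noindent\textbf{Notation for DNNs.} The class $\mathcal M_N$ consists of the
ReLU networks $g$ on $[0,1]^l$ with $L$ layers, widths $q_0=l,q_1,\dots,q_L=1$
and $\|g\|_\infty\le C$, whose weights (biases included) lie in $[-1,1]$, at most
$s$ of them being nonzero. Let $\Theta_N=(-C,C)^d\times\mathcal M_N$. For
$\theta=(\beta,g)$, put
\[
u_\theta=(\beta-\beta_0)^\top X+(g-g_0)(Z),\qquad
\ell_\theta=|\varepsilon-u_\theta|-|\varepsilon|,\qquad
Q_N(\theta)=\PN\ell_\theta+\lambda_N\cJ_N(\theta).
\]
Thus $\hat\theta_N$ minimizes $Q_N$ over $\Theta_N$. Let $\kappa_N\in[0,\infty]$
be the Lipschitz constant of $\lambda_N\cJ_N$ on $\Theta_N$ with respect to
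$\dist(\theta,\theta')=|\beta-\beta'|+\|g-g'\|$.

\section{Statistical Perspective}\label{stat}

Let $f_\varepsilon(\cdot|V)$ and $F_\varepsilon(\cdot|V)$ be the conditional
density and distribution function of $\varepsilon$. Define
\[
\varphi^*(Z)=\frac{\E[f_\varepsilon(0|V)X\mid Z]}{\E[f_\varepsilon(0|V)\mid Z]},
\qquad \tilde X=X-\varphi^*(Z),
\]
and set $\Sigma_1=\E[\tilde X\tilde X^\top]$ and
$\Sigma_2=\E[f_\varepsilon(0|V)\tilde X\tilde X^\top]$. By construction,
\begin{equation}\label{orth}
\E[f_\varepsilon(0|V)\tilde X\mid Z]=0 .
\end{equation}

\begin{assumption}
The conditions are numbered as in \cite{feng}.
\begin{enumerate}[({A}1)]
\item $\beta_0\in(-C,C)^d$, $g_0\in\mathcal H$ and $\|g_0\|_\infty<C$.
\item $\Sigma_2$ and $\E\Var(X|Z)$ are positive definite.
\item $X\in[-1,1]^d$ and $Z\in[0,1]^l$.
\item $\lambda_N\to0$, $c_{\mathcal H}\log N\le L\lesssim\log N$,
$s\asymp Nr_N^2\log N$, and $Nr_N^2\lesssim q_k\lesssim N$ for $1\le k<L$. Here
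$c_{\mathcal H}$ is a sufficiently large constant depending only on $\mathcal H$.
\item $F_\varepsilon(0|V)=1/2$, and there are positive constants $b_0,c_0,d_0$
such that $1/c_0<f_\varepsilon(t|V)<c_0$ and $|f'_\varepsilon(t|V)|<d_0$ for
$|t|\le b_0$.
\item $\bar\gamma_k>\bar d_k/2$ for all $k$; equivalently, $\zeta>1/4$.
\item $f_\varepsilon$ is bounded.
\item $\cJ_N(\theta)=\cJ_{N,1}(\beta)+\cJ_{N,2}(g)$, the Lipschitz constant of
$\lambda_N\cJ_{N,1}$ is $o(N^{-1/2})$, and
$\sqrt{\lambda_N}\wedge\kappa_N=o(N^{-1/4})$.
\end{enumerate}
\end{assumption}

\begin{remark}
The lower bounds on $L$ and $s$ and the conditional form of the median
restriction are not printed in \cite{feng}, but its proof uses them. Its
condition (A8) asks the subgradients of the separable function $\lambda_N\cJ_N$
to be of smaller order than $N^{-1/2}$, without saying at which points. We read
this as the uniform slope bound $\kappa_N=o(N^{-1/2})$, which implies our (A8).
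We need no density for $Z$, no moment of $\varepsilon$, and no epi-compactness or
qualification condition.
\end{remark}

We import one fact about networks, which \cite{feng} imports as well: under (A1)
and (A4), for large $N$ there is $g_N^*\in\mathcal M_N$ with
\begin{equation}\label{approx}
\|g_N^*-g_0\|_\infty\lesssim r_N ;
\end{equation}
see equation (26) in the proof of Theorem 1 of \cite{sh}. Write
$\theta_N^*=(\beta_0,g_N^*)$. Two standard lemmas replace all of the empirical
process theory. The first is essentially Lemma 5 of \cite{sh}.

\begin{lemma}\label{net}
Under (A4), there is a nonrandom set
$\Gamma_N=\mathcal B_N\times\mathcal G_N\subset\Theta_N$ with
$\log\#\mathcal B_N\lesssim\log N$ and $\log\#\Gamma_N\lesssim N\delta_N^2$, such
that every $\theta\in\Theta_N$ has a neighbor $\theta^\circ\in\Gamma_N$ with
$|\beta^\circ-\beta|+\|g^\circ-g\|_\infty\lesssim N^{-2}$. Under (A8) we may also
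require $\cJ_{N,2}(g^\circ)\le\cJ_{N,2}(g)+N^{-2}$.
\end{lemma}

\begin{proof}
Let $\mathcal B_N$ be a grid of mesh $N^{-2}$, and put $q=1+\max_kq_k$. By
induction, the outputs of layer $k$ are bounded by $q^k$, and they move by at
most $kq^k\eta$ when every weight moves by at most $\eta$ within $[-1,1]$. Round
the weights toward zero to multiples of $\eta=(N^2Lq^L)^{-1}$. This sorts
$\mathcal M_N$ into at most $(3Lq^2/\eta)^s=\exp O(sL\log N)$ groups of diameter
at most $2N^{-2}$, and $sL\log N\lesssim N\delta_N^2$. Let $\mathcal G_N$ contain
one member of each group; under (A8), take one that minimizes $\cJ_{N,2}$ over
the group up to $N^{-2}$.
\end{proof}

\begin{lemma}\label{bern}
Let $\mathcal F_N$ be finite sets of functions with a common bound, and let
$\log\#\mathcal F_N\lesssim N\eta_N^2\to\infty$. Then w.h.p., for all
$f\in\mathcal F_N$,
\[
|(\PN-P)f|\lesssim\eta_N\|f\|+\eta_N^2,\qquad\text{and}\qquad
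\PN f\lesssim Pf+\eta_N^2\quad\text{if }f\ge0 .
\]
\end{lemma}

\begin{proof}
By Bernstein's inequality, $|(\PN-P)f|\le\|f\|\sqrt{2x/N}+2\|f\|_\infty x/N$
except with probability $2e^{-x}$. Take $x=\log\#\mathcal F_N+N\eta_N^2$ and sum
over $f$. For $f\ge0$, use $\|f\|^2\lesssim Pf$.
\end{proof}

\begin{theorem}\label{rate}
Assume (A1)--(A5), and put $\rho_N=\delta_N+(\sqrt{\lambda_N}\wedge\kappa_N)$.
Then w.h.p.\ every $\theta\in\Theta_N$ with
$Q_N(\theta)\le Q_N(\theta_N^*)+\delta_N^2$ satisfies
$\dist(\theta,\theta_0)\lesssim\rho_N$. In particular,
\[
|\hat\beta_N-\beta_0|+\|\hat g_N-g_0\|
=O_p\bigl(r_N\log^{3/2}N+(\sqrt{\lambda_N}\wedge\kappa_N)\bigr).
\]
\end{theorem}

\begin{proof}
We have $|u_\theta|\le D:=2(d+1)C$. The ratio $(2F_\varepsilon(t|V)-1)/t$ lies
between two positive constants, for $0<|t|\le b_0$ by (A5) and then for
$0<|t|\le D$ by monotonicity of $F_\varepsilon$. Hence
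\[
P\ell_\theta=\E\int_0^{u_\theta}\bigl(2F_\varepsilon(t|V)-1\bigr)\,\mathrm dt
\asymp\|u_\theta\|^2\asymp\dist(\theta,\theta_0)^2 .
\]
The last step follows from the triangle inequality and
$\|u_\theta\|^2\ge\E\Var(u_\theta|Z)\gtrsim|\beta-\beta_0|^2$.

Since $|\ell_\theta|\le|u_\theta|$, Lemma \ref{bern} gives
$|(\PN-P)\ell_\theta|\lesssim\delta_N\|u_\theta\|+\delta_N^2$ on $\Gamma_N$,
w.h.p. This extends to $\Theta_N$ because
$|\ell_\theta-\ell_{\theta^\circ}|\le|u_\theta-u_{\theta^\circ}|\lesssim N^{-2}$.
So there are constants $c,K>0$ such that w.h.p., for all $\theta\in\Theta_N$,
\begin{equation}\label{two}
c\dist(\theta,\theta_0)^2-K\delta_N^2\ \le\ \PN\ell_\theta\ \le\
K\dist(\theta,\theta_0)^2+K\delta_N^2 .
\end{equation}
Let $\theta$ be as in the statement and $x=\dist(\theta,\theta_0)$. The lower
bound at $\theta$, the upper bound at $\theta_N^*$ and \eqref{approx} give
\[
x^2\lesssim\delta_N^2+\lambda_N|\cJ_N(\theta_N^*)-\cJ_N(\theta)|
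\lesssim\delta_N^2+\min\{\lambda_N,\ \kappa_N(x+\delta_N)\}.
\]
Therefore $x\lesssim\rho_N$.
\end{proof}

\begin{remark}
Applied to pairs of points, the same two lemmas bound
$|(\PN-P)(\ell_\theta-\ell_{\theta'})|$ by a multiple of
$\delta_N\|\ell_\theta-\ell_{\theta'}\|+\delta_N^2$. Under (A6) this is
$o(N^{-1/2})$ when $\|\ell_\theta-\ell_{\theta'}\|\lesssim r_N\log^2N$, which is
the equicontinuity statement in Theorem 2 of \cite{feng}.
\end{remark}

For the limit law, put $\psi_\theta=\sign(\varepsilon-u_\theta)$ and define the
scores
\[
S_N(\theta)=\PN[\psi_\theta X],\qquad T_N(\theta)=\PN[\psi_\theta\varphi^*(Z)].
\]

\begin{theorem}\label{clt}
Under (A1)--(A8),
\begin{equation}\label{exp}
2\Sigma_2(\hat\beta_N-\beta_0)
=\PN[\sign(\varepsilon)\tilde X]+T_N(\hat\theta_N)+o_p(N^{-1/2}).
\end{equation}
Thus $\hat\beta_N$ has the influence function
$\frac12\Sigma_2^{-1}\sign(\varepsilon)\tilde X$ if and only if
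$T_N(\hat\theta_N)=o_p(N^{-1/2})$, and in that case
\[
\sqrt N(\hat\beta_N-\beta_0)\leadsto
\mathcal N\bigl(0,\tfrac14\Sigma_2^{-1}\Sigma_1\Sigma_2^{-1}\bigr).
\]
The condition holds if $\varphi^*=0$. It also holds under the premise used in
\cite{feng}: along $t\mapsto(\hat\beta_N+t,\ \hat g_N-t^\top\varphi^*)$,
$|t|\le1/N$, the term $\lambda_N\cJ_N$ is defined and $o(N^{-1/2})$-Lipschitz,
and $Q_N$ is smallest at $t=0$.
\end{theorem}

\begin{proof}
All bounds below hold w.h.p. By (A6) and (A8),
$\delta_N^2\le\rho_N^2=o(N^{-1/2})$.

We first note that few residuals are near zero. By (A7) and Lemma \ref{bern},
applied to $\mathbf 1\{|\varepsilon-u_\theta|\le3/N\}$ for $\theta\in\Gamma_N$,
\begin{equation}\label{ties}
\sup_{\theta\in\Theta_N}\PN\mathbf 1\{|\varepsilon-u_\theta|\le2/N\}
\lesssim\delta_N^2 .
\end{equation}
No other residual changes sign when moved by at most $2/N$. Hence $S_N$ and $T_N$
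change by $O(\delta_N^2)$ from $\theta$ to $\theta^\circ$, and for $t=\pm1/N$ and
any function $w$ with $|w|\le2$,
\begin{equation}\label{diff}
\PN\bigl(|\varepsilon-u_\theta-tw|-|\varepsilon-u_\theta|\bigr)
=-t\,\PN[\psi_\theta w]+O(\delta_N^2/N).
\end{equation}

We next replace $\hat\theta_N$ by one of polynomially many profiled fits. Write
$\xi=\beta-\beta_0$, $e_\beta=\varepsilon-\xi^\top X$ and $h=(g-g_0)(Z)$, so that
$\varepsilon-u_\theta=e_\beta-h$. Give $\theta\in\Gamma_N$ the label
\[
(\beta,\lfloor NT_N(\theta)\rfloor)\in\mathcal B_N\times\{-N,\dots,N\}^d,
\]
with integer parts taken coordinatewise. Let $\theta_{\beta,\nu}$ minimize $Q_N$
among the points with label $(\beta,\nu)$. Ties are broken in a fixed order, and
an unused label receives a fixed point of $\{\beta\}\times\mathcal G_N$. There
are $N^{O(1)}$ labels, and \emph{$\theta_{\beta,\nu}$ depends on the sample only
through $(e_{\beta,i},Z_i)_{i\le N}$}.

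Let $\bar\theta=(\bar\beta,\bar g)$ be the fit attached to the label of
$\hat\theta_N^\circ$. Then $\bar\beta=\hat\beta_N+O(N^{-2})$,
$T_N(\bar\theta)=T_N(\hat\theta_N)+O(\delta_N^2)$ and
$Q_N(\bar\theta)\le\min Q_N+O(N^{-2})$. By Theorem \ref{rate},
$\dist(\bar\theta,\theta_0)\lesssim\rho_N$, so each coordinate of $\bar\beta$ can
move by $\pm1/N$ inside the cube. Such a move lowers $Q_N$ by at most
$O(N^{-2})$ and changes the penalty term by $o(N^{-3/2})$. Taking for $w$ the
coordinates of $X$ in \eqref{diff}, we obtain $S_N(\bar\theta)=o(N^{-1/2})$, and
hence
\begin{equation}\label{score}
\PN[\psi_{\bar\theta}\tilde X]=-T_N(\hat\theta_N)+o(N^{-1/2}).
\end{equation}

We now expand the left side. For $\theta\in\Gamma_N$ with
$\dist(\theta,\theta_0)\lesssim\rho_N$, put
$\Delta_\theta=\psi_\theta-\sign(e_\beta)$ and
$m_\beta=\E[\tilde X\mid e_\beta,Z]$. Then
\[
(\psi_\theta-\sign\varepsilon)\tilde X
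=\underbrace{(\sign e_\beta-\sign\varepsilon)\tilde X}_{\rm(I)}
+\underbrace{\Delta_\theta m_\beta}_{\rm(II)}
+\underbrace{\Delta_\theta(\tilde X-m_\beta)}_{\rm(III)} .
\]

By (A5) and \eqref{orth}, term (I) has second moment $O(|\xi|)$ and mean
\[
\E[(1-2F_\varepsilon(\xi^\top X|V))\tilde X]=-2\Sigma_2\xi+O(|\xi|^2).
\]
It is indexed by $\mathcal B_N$ alone, so Lemma \ref{bern} with
$\eta_N=N^{-1/2}\log N$ gives $\PN{\rm(I)}=-2\Sigma_2\xi+o(N^{-1/2})$ uniformly.

For term (II), Bayes' formula gives
\[
m_\beta=\frac{\E[\tilde Xf_\varepsilon(t+\xi^\top X|V)\mid Z]}
{\E[f_\varepsilon(t+\xi^\top X|V)\mid Z]}\bigg|_{t=e_\beta},
\qquad\text{so}\qquad |m_\beta|\lesssim|e_\beta|+|\xi| .
\]
The bound follows from (A5) and \eqref{orth} if $|e_\beta|+\sqrt d|\xi|\le b_0$,
and from the boundedness of $\tilde X$ otherwise. Moreover $\Delta_\theta=0$
unless $|e_\beta|\le|h|$, which has probability $O(|h|)$ given $V$. Thus
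$P|\Delta_\theta m_\beta|\lesssim\E[|h|(|h|+|\xi|)]\lesssim\rho_N^2$ and
$P\Delta_\theta^2\lesssim\rho_N$. By Lemma \ref{bern} with $\eta_N=\delta_N$,
both bounds hold uniformly with $\PN$ in place of $P$. In particular
$\PN{\rm(II)}=o(N^{-1/2})$.

For term (III), fix a label, take $\theta=\theta_{\beta,\nu}$ and condition on
$(e_{\beta,i},Z_i)_{i\le N}$. The numbers $\Delta_{\theta,i}$ are then fixed,
while the vectors $\tilde X_i-m_{\beta,i}$ are independent and centered, with
each coordinate in an interval of length two. By Hoeffding's inequality, each
coordinate of $\PN{\rm(III)}$ has absolute value at most
$(\PN\Delta_\theta^2/N)^{1/2}\log N$, except with probability
$2e^{-(\log N)^2/2}$. A union bound covers all labels. So at $\bar\theta$ we have
$|\PN{\rm(III)}|\lesssim(\rho_N/N)^{1/2}\log N=o(N^{-1/2})$.

Inserting the three estimates into \eqref{score} proves \eqref{exp}. The normal
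limit follows because $\sign(\varepsilon)\tilde X$ is centered with covariance
$\Sigma_1$. Finally, $T_N=0$ if $\varphi^*=0$. Under the last premise of the
theorem, the argument for \eqref{score} applies at $\hat\theta_N$ to the
coordinates of both $X$ and $\tilde X$. It shows that $S_N(\hat\theta_N)$ and
$(S_N-T_N)(\hat\theta_N)$ are $o(N^{-1/2})$, and hence so is $T_N(\hat\theta_N)$.
\end{proof}

\begin{remark}
The conditioning is what reaches the full range (A6). The norm of
$\psi_\theta-\sign\varepsilon$ can be of order $\|u_\theta\|^{1/2}$, whereas the
maximal inequality in \cite{feng} is applied with a radius of order
$\|u_\theta\|$. With the correct radius, a uniform bound over the networks leaves
an error $\delta_N^{3/2}$, which is negligible only for $\zeta>1/3$.
\end{remark}

\section{Sharpness Perspective}

Nothing in this section is used above. It shows that \eqref{claim1} and
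\eqref{claim2} had to be corrected. In both examples $Q_N$ is lower
semicontinuous, so it has a minimizer on the compact set
$[-C,C]^d\times\mathcal M_N$, which lies in $\Theta_N$ w.h.p.\ by the proof of
Theorem \ref{rate}.

\subsection{The Penalty Term}

\begin{proposition}\label{ex1}
Assume (A1)--(A5) with $\lambda_N=r_N$, and let
$\cJ_N(\theta)=\mathbf 1\{|\beta-\beta_0|<a\sqrt{\lambda_N}\}$ for a small
constant $a>0$. Then $|\hat\beta_N-\beta_0|\ge a\sqrt{\lambda_N}$ w.h.p., so
\eqref{claim1} fails.
\end{proposition}

\begin{proof}
By \eqref{two}, $Q_N\ge\lambda_N-K\delta_N^2$ wherever $\cJ_N=1$, while
$Q_N(\beta,g_N^*)\le2Ka^2\lambda_N+O(\delta_N^2)$ when
$|\beta-\beta_0|=a\sqrt{\lambda_N}$. Take $2Ka^2<1$ and use
$\delta_N^2=o(\lambda_N)$.
\end{proof}

\subsection{The Stationarity Condition}

\begin{proposition}\label{ex2}
There is a model with $\cJ_N=0$ that satisfies (A1)--(A8), both as stated here
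and as stated in \cite{feng}, in which
$P(|\hat\beta_N-\beta_0|\ge N^{-2/5})$ does not tend to zero.
\end{proposition}

\begin{proof}
Let $\chi_{jk}$, $1\le k\le2^j$, be the tent of height one over the $k$th dyadic
subinterval of $[0,1]$ of length $2^{-j}$. Draw independent fair signs
$\sigma_{jk}$ and $\tau_j$, and put
\[
w_j=\sum_k\sigma_{jk}\chi_{jk},\qquad
g_0=\sum_{j\ge5}j^{-2}2^{-j}w_j,\qquad
\varphi=\frac12+\sum_{j\ge5}\tau_jj^{-2}w_j .
\]
Take $d=l=C=1$, $\beta_0=0$, $Z$ uniform, $X$ Bernoulli with mean $\varphi(Z)$
given $Z$, and $\varepsilon\sim\mathcal N(0,1)$ independent of $V$. For every
choice of signs, $g_0$ is $1$-Lipschitz and $1/4\le\varphi\le3/4$. So the
assumptions hold with common constants and
$\rho_N=\delta_N=N^{-1/3}\log^{3/2}N$. By dominated convergence, it suffices to
show that the probability in question, averaged over the signs, is at least
$1/2-o(1)$.

Let $\check g$ minimize $Q_N(0,\cdot)$ over $\mathcal G_N$. It depends only on
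$(Y_i,Z_i)_{i\le N}$, and $\|\check g-g_0\|\lesssim\delta_N$ w.h.p.\ by Theorem
\ref{rate}. Choose $j$ with $2^j\le N^{0.35}<2^{j+1}$, and put $a=j^{-2}2^{-j}$
and $v=\check g-g_0+aw_j$. Let $\mathcal D$ be generated by $(Y_i,Z_i)_{i\le N}$
and the $\sigma_{j'k}$ with $j'\ne j$. Then $v$ and $Y_i'=aw_j(Z_i)+\varepsilon_i$
are $\mathcal D$-measurable. The tents of level $j$ do not overlap, so given
$\mathcal D$ the signs $\sigma_{jk}$ are independent, with means
$\mu_k=\tanh(a\sum_i\chi_{jk}(Z_i)Y_i')$. With $n=N2^{-j}$, we have
$\E\mu_k^2\le a^2n+a^4(n+n^2)\lesssim a^2n$. By the Cauchy--Schwarz and Bessel
inequalities,
\[
\E[\langle v,w_j\rangle^2\mid\mathcal D]
\le\Bigl(1+\sum_k\mu_k^2\Bigr)2^{-j}\|v\|^2
=O_p(Na^22^{-j}\delta_N^2)=o_p(a^2).
\]
Since $\|w_j\|^2=1/3$, it follows that
$\langle\check g-g_0,w_j\rangle=-a/3+o_p(a)$. The sign $\tau_j$ is independent of
$\check g$ and the other signs jointly. Hence
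$b=\langle\check g-g_0,\varphi\rangle$ satisfies $|b|\ge j^{-2}a/4\gg N^{-0.36}$
with probability at least $1/2-o(1)$.

Next apply Lemma \ref{bern} to $(\psi_\theta-\sign\varepsilon)X$ on $\Gamma_N$,
pass to $\Theta_N$ by \eqref{ties}, and use
$\PN[\sign(\varepsilon)X]=O_p(N^{-1/2})$. This gives w.h.p., uniformly over
$\|u_\theta\|\lesssim\delta_N$,
\[
S_N(\theta)=-2f_\varepsilon(0)\langle u_\theta,X\rangle+O(\delta_N^{3/2}).
\]
Thus $|S_N(0,\hat g_N)|\lesssim\delta_N$. On the event above,
$t=-N^{-0.36}\sign(b)$ also satisfies $tS_N(t,\check g)\ge t^2$. As
$-S_N(\beta,g)$ is a subgradient of the convex function $Q_N(\cdot,g)$,
\begin{align*}
t^2\le Q_N(0,\check g)-Q_N(t,\check g)
&\le Q_N(0,\hat g_N)-Q_N(\hat\beta_N,\hat g_N)+O(N^{-2})\\
&\le\hat\beta_NS_N(0,\hat g_N)+O(N^{-2}).
\end{align*}
Therefore $|\hat\beta_N|\gtrsim N^{-0.72}/\delta_N\gg N^{-2/5}$.
\end{proof}

\begin{remark}
In this example $\varphi^*=\varphi$ is continuous but rough, which the
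assumptions of \cite{feng} allow. We do not know whether smoothness of
$\varphi^*$ alone forces $T_N(\hat\theta_N)=o_p(N^{-1/2})$. By Theorem \ref{clt},
this is the exact form that the tangent space question of \cite{yan} takes for
estimator \eqref{est}.
\end{remark}

\begin{thebibliography}{9}
\bibitem{barron} A.~R. Barron. Complexity regularization with application to
artificial neural networks. In \emph{Nonparametric Functional Estimation and
Related Topics}, pages 561--576. Kluwer, 1991.
\bibitem{br} P.~J. Bickel and Y.~Ritov. Nonparametric estimators which can be
``plugged-in''. \emph{Annals of Statistics}, 31:1033--1053, 2003.
\bibitem{feng} L.~Feng, H.~Li, L.~Li and X.~Zhao. Nonconvex penalized LAD
estimation in partial linear models with DNNs: asymptotic analysis and proximal
algorithms. arXiv:2511.21115, 2025.
\bibitem{padilla} O.~H. Madrid Padilla, W.~Tansey and Y.~Chen. Quantile
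regression with ReLU networks: estimators and minimax rates. \emph{Journal of
Machine Learning Research}, 23, 2022.
\bibitem{sh} J.~Schmidt-Hieber. Nonparametric regression using deep neural
networks with ReLU activation function. \emph{Annals of Statistics},
48:1875--1897, 2020.
\bibitem{yan} S.~Yan, Z.~Chen and F.~Yao. Semiparametric M-estimation with
overparameterized neural networks. arXiv:2504.19089, 2025.
\bibitem{zw} Q.~Zhong and J.-L. Wang. Neural networks for partially linear
quantile regression. \emph{Journal of Business \& Economic Statistics}, 42, 2024.
arXiv:2106.06225.
\end{thebibliography}

\end{document}
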